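# Trackability Versus Localizability of Moving Networks Based on Online Time-of-Arrival Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*— Online methods for time-of-arrival (TOA) tracking start from a known position and rely only on local strong convexity. When the targets also measure ranges to one another, this suggests that tracking might need fewer measurements than static localization. In this work, we study how much a known initial position helps. We call a network trackable if almost every trajectory is the only continuous one with its initial position and its ranges. First, in every dimension $n\ge2$, we show that an $(n+1)$-connected network, with anchors in general position or with no anchors, is trackable if and only if it is localizable from a single snapshot. Thus Hendrickson's conjecture on global rigidity, which is false for $n\ge3$, becomes true when redundant rigidity is replaced by trackability. Second, in the plane with generic anchors, we show that an arbitrary network is trackable if and only if the rigidity matroid of its grounded graph is connected. Such a network may have exponentially many static solutions. Nevertheless, along almost every trajectory and for small moves and noise, online gradient descent (OGD) has dynamic regret and squared tracking error at most a constant times the squared path variation plus the noise energy. For every other planar network, every algorithm has linear worst-case tracking error, even without noise.**

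## I. Introduction

Tracking a moving target from range measurements can be treated as an online optimization problem, with no model for the trajectory [1]–[3]. Pun and So [1], [2] showed that, for small noise, the non-convex TOA loss is strongly convex near the target. They deduced that OGD follows a slowly moving target from a known initial position. The local mechanism behind this result would seem to work even if the measurements had other solutions far away. For a single target the distinction hardly matters, since $n+1$ anchors in general position already determine its location.

In this work, we consider a network of targets that measure ranges to one another as well as to anchors. Here local and global uniqueness are very different. The loss is locally strongly convex at a generic configuration whenever the measurement graph is *rigid*, whereas static localization requires *global rigidity* [4]. We ask which condition is needed for tracking. Rigidity alone is insufficient, because a moving network can cross a hypersurface on which two solutions merge. Such degenerate configurations were studied by White and Whiteley [5], and a controller can steer away from them [6]. A passive tracker cannot.

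The static problem has a long history. Hendrickson [7] showed that a generically globally rigid graph on at least $n+2$ vertices is $(n+1)$-connected and remains rigid after the deletion of any edge. He conjectured the converse, which holds in the plane [8], [9] and fails for every $n\ge3$ [10]. Connectivity of the rigidity matroid is also necessary [11], but adding it does not repair the conjecture; see [12]. In general dimension, global rigidity is characterized by the rank of a stress matrix [9], [13].

The major contribution of this work is to show that, for $(n+1)$-connected networks with anchors in general position or with no anchors, trackability and localizability coincide (Theorems 1 and 2). If such a network has a static ambiguity, however remote from the true configuration, then some open set of trajectories cannot be followed from a known start. Equivalently, a graph on at least $n+2$ vertices is generically globally rigid if and only if it is $(n+1)$-connected and trackable. This characterization is geometric rather than combinatorial.

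In the plane, with generic anchors, we remove the connectivity assumption and obtain a combinatorial criterion (Theorem 3). We also show that the trackable planar networks are exactly those whose noiseless loss stays locally strongly convex along almost every trajectory. Hence, for small moves and noise, OGD tracks every one of them (Theorem 4). For $n\ge3$, we do not characterize the trackable networks that fail to be $(n+1)$-connected.

The closest earlier work is that of Connelly, Gortler, and Theran [14]. They study the configurations of an $(n+1)$-connected graph that carry a positive semidefinite stress matrix of maximal rank, all of which are degenerate when the graph is not globally rigid. These configurations may form a set of high codimension, which a trajectory would miss. Our main step is to show that the stresses act by commuting operators on the infinitesimal flexes there. For a rigid graph, this produces an entire hypersurface of merging solutions. In the plane, Jackson, Jordán, and Szabadka [15] showed that a connected rigidity matroid leaves only partial reflections as generic static ambiguities; see [16] for higher dimensions. To the best of our knowledge, the characterizations of trackability given here are new.

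Section II formulates the problem. Section III states the characterizations, whose proofs appear in the Appendix. Section IV gives the regret bound and the lower bound, and Section V presents examples. Throughout, $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

## II. Problem Formulation and Preliminaries

Consider $N$ moving targets and $m\ge n+1$ fixed anchors in $\mathbb R^n$, where $n\ge2$. We assume that the anchors are in *general position*, i.e., any $n+1$ of them are affinely independent. Each edge of the measurement graph $G=(V,E)$ joins a target to another target or to an anchor. We assume that every target is joined to some anchor by a path. The network is *$(n+1)$-connected* if every nonempty set of targets has at least $n+1$ neighbors outside it.

A *configuration* is a matrix $x\in\mathbb R^{N\times n}$ whose rows are the target locations. When $j$ is an anchor, $x_j$ denotes its location, and a displacement $v\in\mathbb R^{N\times n}$ is extended by $v_j=0$. Define
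$$\ell(x):=\big(\|x_i-x_j\|^2\big)_{ij\in E},\qquad R(x)v:=\big(\langle x_i-x_j,\,v_i-v_j\rangle\big)_{ij\in E}.$$
The differential of $\ell$ is $2R$. We will also use the standard averaging identity
$$\ell(z+v)-\ell(z-v)=4R(z)v. \tag{1}$$

At time $t=0,\ldots,T$, the true configuration is $x_t^\star$, and we observe $r^t=\sqrt{\ell(x_t^\star)}+w^t$. Here, $w^t$ is the noise and the square root is entrywise. As in [1], the loss and the OGD update are
$$f_t(x):=\big\|\sqrt{\ell(x)}-r^t\big\|^2,\qquad x_{t+1}=x_t-\eta\nabla f_t(x_t),\qquad x_0=x_0^\star. \tag{2}$$
We measure performance by
$$\mathrm{regret}(T):=\sum_{t=1}^T\Big(f_t(x_t)-\min_x f_t(x)\Big),\qquad \mathrm{error}(T):=\sum_{t=1}^T\|x_t-x_t^\star\|^2 .$$

The elements of $\mathcal F(x):=\ker R(x)$ are called *flexes*, and those of $\mathcal S(x):=\ker R(x)^T$ are called *stresses*. The *degenerate set* is the algebraic set
$$\Delta:=\{x:\mathcal F(x)\ne0\}.$$
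If no edge has length zero, the Hessian of the noiseless loss at the true configuration $x$ is $2R(x)^T\mathrm{diag}(\ell(x))^{-1}R(x)$. Thus that loss is locally strongly convex at $x$ exactly when $x\notin\Delta$.

The network is *rigid* if $\Delta\ne\mathbb R^{N\times n}$. It is *localizable* if almost every $x$ is the only configuration with squared ranges $\ell(x)$.

*Definition 1:* A *trajectory* is a Lipschitz map $\gamma:[0,1]\to\mathbb R^{N\times n}$. A *twin* of $\gamma$ is a continuous path $\tilde\gamma\ne\gamma$ with $\tilde\gamma(0)=\gamma(0)$ and $\ell\circ\tilde\gamma=\ell\circ\gamma$. The network is *trackable* if, for every trajectory $\gamma$ and almost every offset $u\in\mathbb R^{N\times n}$, the trajectory $\gamma+u$ has no twin.

The phrase "almost every trajectory" always refers to these offsets. They play the role that generic position plays in the static theory.

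*Definition 2:* A *fold* is a nonempty smooth hypersurface $Z\subseteq\Delta$, not necessarily closed, such that no nonzero flex at a point of $Z$ is tangent to $Z$.

*Proposition 1:*

1) A localizable network is trackable.
2) If $\Delta$ has codimension at least two, then almost every trajectory avoids $\Delta$, and the network is trackable.
3) If the network is not rigid or has a fold, then there is a constant-velocity trajectory $\gamma$ such that $\gamma+u$ has a Lipschitz twin for all small $u$. In particular, the network is not trackable.

*Proof:* 1) By Fubini's theorem, for almost every $u$, the configuration $\gamma(t)+u$ is determined by its ranges for almost every $t$. Continuity then excludes a twin.

2) The offsets for which $\gamma+u$ meets $\Delta$ form a Lipschitz image of $\Delta\times[0,1]$, which is a null set. Suppose that $\gamma$ avoids $\Delta$ and has a twin $\tilde\gamma$. Let $t_0<1$ be the largest time up to which they agree. For $t$ near $t_0$, their midpoint lies outside $\Delta$. By (1), their difference is a flex at the midpoint, so it vanishes. This contradicts the choice of $t_0$.

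3) If the network is not rigid, then the fibers of $\ell$ near a point of maximal rank are manifolds of positive dimension. Every constant trajectory there has a smooth twin.

Now let $Z$ be a fold. The flexes at $z\in Z$ form a line transverse to $Z$, locally spanned by a smooth field $v(z)$. Hence $(z,s)\mapsto z+sv(z)$ gives coordinates near a point $z_0\in Z$. By (1), the smooth involution
$$\iota:\ z+sv(z)\mapsto z-sv(z)$$
preserves $\ell$. Take $\gamma(t)=z_0+\varepsilon(2t-1)v(z_0)$ with $\varepsilon$ small. For small $u$, the path $\gamma+u$ starts and ends on opposite sides of $Z$. Applying $\iota$ from a crossing time onward gives a Lipschitz twin. ∎

## III. Trackability of TOA-Based Networks

Proposition 1 shows that a fold is a local obstruction to tracking. Our first main result says that, in a rigid $(n+1)$-connected network, a static ambiguity always forces such an obstruction.

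*Theorem 1:* For an $(n+1)$-connected network in $\mathbb R^n$ with anchors in general position, the following are equivalent:

(a) The network is trackable.

(b) The network is localizable.

(c) The network is rigid and has no fold.

A set of targets with at most $n$ neighbors can be reflected in a hyperplane through those neighbors. Hence a localizable network is $(n+1)$-connected, and Theorem 1 gives
$$\text{localizable}\iff(n+1)\text{-connected and trackable}.$$

The same holds without anchors. In that setting, a twin is required to be non-congruent to the trajectory at some time. A graph is *generically globally rigid* if almost every configuration is determined up to congruence by its edge lengths.

*Theorem 2:* A graph on at least $n+2$ vertices is generically globally rigid in $\mathbb R^n$ if and only if it is $(n+1)$-vertex-connected and trackable as a network without anchors.

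We next treat all planar networks with generic anchors. A *circuit* is a graph on $k$ vertices with $2k-2$ edges in which any $j$ vertices, $2\le j<k$, span at most $2j-3$ edges. These are the circuits of the planar rigidity matroid. The matroid of a graph is *connected* if every two edges lie in a common circuit. This can be tested in polynomial time [17].

The *grounded graph* $\hat G$ is obtained from $G$ by adding one auxiliary anchor and then joining every pair of anchors. The auxiliary anchor ensures that the clique of anchors has a connected matroid even when $m=3$.

*Theorem 3:* Let $n=2$, and suppose that the anchor coordinates are algebraically independent over $\mathbb Q$. The following are equivalent:

(a) The network is trackable.

(b) The network is rigid and has no fold.

(c) The rigidity matroid of $\hat G$ is connected.

(d) The degenerate set $\Delta$ has codimension at least two.

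Condition (d) is what an analysis based on local strong convexity needs, and we use it next.

## IV. Dynamic Regret of OGD for TOA-Based Network Tracking

The analysis in [1] is centered at a maximum-likelihood estimate, which is first shown to be close to the target. That step fails for a trackable network that is not localizable. We therefore apply the contraction argument of [1], [18] at the true configuration.

*Theorem 4:*

1) Suppose that $\Delta$ has codimension at least two. For every trajectory $\gamma$ and almost every $u$, let $\mathcal K:=\gamma([0,1])+u$. There exist $\eta,\delta,C>0$, depending on the network and on $\mathcal K$ but not on $T$, with the following property. If $x_t^\star\in\mathcal K$, $\|x_{t+1}^\star-x_t^\star\|\le\delta$, and $\|w^t\|\le\delta$ for all $t$, then the OGD method (2) satisfies
$$\mathrm{regret}(T)+\mathrm{error}(T)\le C\left(\sum_{t=0}^{T-1}\|x_{t+1}^\star-x_t^\star\|^2+\sum_{t=0}^{T}\|w^t\|^2\right). \tag{3}$$

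2) Suppose that the network is not rigid or has a fold. There exist trajectories $\gamma_1,\gamma_2$ and a constant $c_0>0$ such that the following holds for all large $T$. Every randomized algorithm that is given $x_0^\star$ and noiseless measurements has $\mathbb E[\mathrm{error}(T)]\ge c_0T$ on one of the two sequences $x_t^\star=\gamma_j(t/T)$.

*Proof:* 1) The configurations with an edge of length zero have codimension $n\ge2$. As in Proposition 1, for almost every $u$, the compact set $\mathcal K$ avoids both these configurations and $\Delta$.

Let $J$ be the Jacobian of $\sqrt\ell$, and put $f^z(x):=\|\sqrt{\ell(x)}-\sqrt{\ell(z)}\|^2$. By compactness, there exist $\rho,\mu,\beta,\Gamma>0$ such that, for every $z\in\mathcal K$,
$$\mu I\preceq\nabla^2f^z\preceq\beta I\quad\text{and}\quad\|J\|\le\Gamma\qquad\text{on }B(z,\rho).$$
Set $\eta=1/\beta$ and $\kappa=\mu/\beta$. Write
$$\epsilon_t:=\|x_t-x_t^\star\|,\qquad b_t:=2\eta\Gamma\|w^t\|+\|x_{t+1}^\star-x_t^\star\|.$$
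With $z=x_t^\star$, we have $\nabla f_t=\nabla f^{z}-2J^Tw^t$ and $\nabla f^z(z)=0$. Therefore
$$\epsilon_{t+1}\le(1-\kappa)\epsilon_t+b_t\qquad\text{whenever }\epsilon_t\le\rho .$$
Choose $\delta=\kappa\rho/(1+2\eta\Gamma)$. Since $\epsilon_0=0$, induction gives $\epsilon_t\le\rho$ for all $t$. By convexity, $\epsilon_{t+1}^2\le(1-\kappa)\epsilon_t^2+b_t^2/\kappa$, so
$$\mathrm{error}(T)\le\kappa^{-2}\sum_{t<T}b_t^2.$$
Finally, $\min f_t\ge0$ and $f_t(x_t)\le2\Gamma^2\epsilon_t^2+2\|w^t\|^2$. This proves (3).

2) Take a trajectory and its Lipschitz twin from Proposition 1. They give the algorithm identical inputs. The two errors therefore sum to at least $\frac12\sum_t\|\gamma_1(t/T)-\gamma_2(t/T)\|^2$. This is asymptotic to $\frac T2\int_0^1\|\gamma_1-\gamma_2\|^2$, and the integral is positive. ∎

Theorems 3 and 4 give a dichotomy for planar networks with generic anchors. Sample a trajectory at the times $t/T$ without noise. If the matroid of $\hat G$ is connected, then OGD has error $O(1/T)$ along almost every trajectory. Otherwise, every algorithm has worst-case error $\Omega(T)$. The lower bound concerns the error rather than the regret, because the twin also has zero loss.

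The twin at a fold changes its velocity abruptly. Such motion is admissible in the model-free setting of [1]. If it is excluded, then rigidity suffices for uniqueness.

*Proposition 2:* In a rigid network, for every $C^1$ trajectory $\gamma$ and almost every $u$, the trajectory $\gamma+u$ has no $C^1$ twin.

*Proof:* Let $P$ be a nonzero square-free polynomial that vanishes on $\Delta$. The set $\{P=0,\ \nabla P=0\}$ has codimension at least two, so almost every trajectory avoids it. Apply Sard's theorem to $(z,t)\mapsto z-\gamma(t)$, where $z$ ranges over the rest of $\{P=0\}$. For almost every $u$, the path $\gamma+u$ then starts outside $\{P=0\}$ and meets it only transversally.

Suppose that a $C^1$ twin agrees with this path up to a largest time $t_0<1$. Either $P\ne0$ at that point, or $t_0>0$ and the two paths share a velocity transverse to $\{P=0\}$. In both cases, $P\neq0$ at their midpoint just after $t_0$. Now (1) gives a contradiction. ∎

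## V. Examples

The first three examples are planar, with generic anchors.

*Example 1.* A single target that measures ranges to two anchors is rigid, but the line through these anchors contains a fold. With three anchors it is localizable. Thus a known initial position saves no measurement for a single target.

*Example 2.* Let $p_0,q_0$ be anchors and let $p_j,q_j$, $j=1,\ldots,k$, be targets. Measure the four ranges between each pair and the preceding pair, as well as the range $p_kq_k$. This gives $2N+1$ measurements. Together with $p_0q_0$, they form a circuit, namely an iterated 2-sum of copies of $K_4$. Hence the matroid of $\hat G$ is connected and (3) applies. However, for each $j<k$, all later pairs can be reflected in the line $p_jq_j$. A generic noiseless snapshot thus has at least $2^{N/2}$ exact solutions.

*Example 3.* Take anchors $a,a'$ and five targets. Measure all ranges within $\{a,1,2,5\}$ and within $\{a',3,4,5\}$. The network remains rigid after the deletion of any measurement. It is nevertheless degenerate whenever target 5 lies on the line $aa'$, so it is not trackable by Theorem 3. Thus redundant rigidity does not imply trackability, even in the plane.

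*Example 4.* In $\mathbb R^3$, a trackable network without anchors can be degenerate on a hypersurface. The graph $K_{4,7}$ is generically globally rigid [19], and hence trackable. Suppose that its four-vertex side $p_1,\ldots,p_4$ spans a plane through the origin, with affine dependency $\lambda$. Choose a nonzero symmetric map $A$ of that plane with $\sum_i\lambda_i\langle p_i,Ap_i\rangle=0$. The velocities $Ap_i$ extend to any vertex $b$ off the plane, because $\sum_i\lambda_i\langle b-p_i,Ap_i\rangle=0$. This gives a flex that is not an infinitesimal congruence.

## VI. Conclusion and Future Work

We compared tracking from a known initial position with static localization in TOA networks. For $(n+1)$-connected networks with anchors in general position or with no anchors, the two require exactly the same measurement graphs. In the plane with generic anchors, trackability is equivalent to connectivity of the grounded rigidity matroid. It then yields a dynamic regret bound for OGD along almost every trajectory, for small moves and noise.

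For $n\ge3$, it remains open whether the only generic static ambiguities of a trackable network are partial reflections. It is also open whether OGD can cross degenerate hypersurfaces that are not folds, as in Example 4. Finally, the constants in (3) come from compactness, and explicit estimates would be useful.

## References

[1] Y.-M. Pun and A. M.-C. So, "Dynamic regret bound for moving target tracking based on online time-of-arrival measurements," in *Proc. IEEE CDC*, 2020.

[2] Y.-M. Pun and A. M.-C. So, "Local strong convexity of source localization and error bound for target tracking under time-of-arrival measurements," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[3] A. Lesage-Landry, J. A. Taylor, and I. Shames, "Second-order online nonconvex optimization," arXiv:2001.10114, 2020.

[4] J. Aspnes et al., "A theory of network localization," *IEEE Trans. Mobile Comput.*, vol. 5, 2006.

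[5] N. L. White and W. Whiteley, "The algebraic geometry of stresses in frameworks," *SIAM J. Algebraic Discrete Methods*, vol. 4, 1983.

[6] D. Zelazo, A. Franchi, H. H. Bülthoff, and P. Robuffo Giordano, "Decentralized rigidity maintenance control with range measurements for multi-robot systems," *Int. J. Robot. Res.*, vol. 34, 2015.

[7] B. Hendrickson, "Conditions for unique graph realizations," *SIAM J. Comput.*, vol. 21, 1992.

[8] B. Jackson and T. Jordán, "Connected rigidity matroids and unique realizations of graphs," *J. Combin. Theory Ser. B*, vol. 94, 2005.

[9] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[10] R. Connelly, "On generic global rigidity," in *Applied Geometry and Discrete Mathematics*, AMS, 1991.

[11] D. Garamvölgyi, S. J. Gortler, and T. Jordán, "Globally rigid graphs are fully reconstructible," *Forum Math. Sigma*, vol. 10, 2022.

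[12] J. Cruickshank, B. Jackson, T. Jordán, and S. Tanigawa, "Rigidity of graphs and frameworks: A matroid theoretic approach," arXiv:2508.11636, 2025.

[13] S. J. Gortler, A. D. Healy, and D. P. Thurston, "Characterizing generic global rigidity," *Amer. J. Math.*, vol. 132, 2010.

[14] R. Connelly, S. J. Gortler, and L. Theran, "Generically globally rigid graphs have generic universally rigid frameworks," *Combinatorica*, vol. 40, 2020; arXiv:1604.07475.

[15] B. Jackson, T. Jordán, and Z. Szabadka, "Globally linked pairs of vertices in equivalent realizations of graphs," *Discrete Comput. Geom.*, vol. 35, 2006.

[16] D. Garamvölgyi and T. Jordán, "Partial reflections and globally linked pairs in rigid graphs," arXiv:2305.03412, 2023.

[17] A. R. Berg and T. Jordán, "Algorithms for graph rigidity and scene analysis," in *Proc. ESA*, 2003.

[18] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," in *Proc. IEEE CDC*, 2016.

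[19] R. Connelly, S. J. Gortler, and L. Theran, "Global rigidity of complete bipartite graphs," *Discrete Appl. Math.*, 2022.

[20] Z. Reichstein, "On the notion of essential dimension for algebraic groups," *Transform. Groups*, vol. 5, 2000.

[21] N. Linial, L. Lovász, and A. Wigderson, "Rubber bands, convex embeddings and graph connectivity," *Combinatorica*, vol. 8, 1988.

[22] L. Lovász, M. Saks, and A. Schrijver, "Orthogonal representations and connectivity of graphs," *Linear Algebra Appl.*, vol. 114/115, 1989; correction, vol. 313, 2000.

[23] A. R. Berg and T. Jordán, "A proof of Connelly's conjecture on 3-connected circuits of the rigidity matroid," *J. Combin. Theory Ser. B*, vol. 88, 2003.

## Appendix

A property holds *generically* if it holds outside the zero set of a nonzero polynomial. A family of subspaces is *rational* if it is generically spanned by vectors whose entries are real rational functions of the parameters. By Gaussian elimination, kernels, images, sums, and orthogonal projectors formed from rational data are again rational.

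We begin with two algebraic lemmas. Their parameters are $d\in(0,\infty)^k$ and an auxiliary real vector $\theta$. Put $D=\mathrm{diag}(d)$. We equip $\mathbb R^k$ with the inner product $h^TDh'$, and matrices with $k$ rows with the inner product $\mathrm{tr}(v^TDv')$. The guiding idea, that a quadratic form with independent coefficients admits little additional rational structure, comes from the theory of essential dimension [20].

*Lemma 1:* A skew-adjoint $k\times k$ matrix $K(d,\theta)$ of rational functions that is not identically zero has a simple nonzero eigenvalue on a nonempty open set of parameters.

*Proof:* The matrix $A=DK$ is skew-symmetric. Fix $\theta$ so that $A$ is a nonzero rational function of $d$. Put $d_i=s^{\alpha_i}$, where $\alpha_1,\ldots,\alpha_k$ are linearly independent over $\mathbb Q$, and let $s\to\infty$. Distinct monomials in $d$ grow at distinct rates. Hence each nonzero $A_{ij}$ is asymptotic to a nonzero multiple of $s^{\langle\beta_{ij},\alpha\rangle}$ for some $\beta_{ij}\in\mathbb Z^k$.

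The matrix $K$ is similar to $D^{-1/2}AD^{-1/2}$, whose $(i,j)$ entry has growth exponent
$$\big\langle\beta_{ij}-\tfrac12(e_i+e_j),\ \alpha\big\rangle.$$
For different pairs $\{i,j\}$, the vectors $\beta_{ij}-\frac12(e_i+e_j)$ differ modulo $\mathbb Z^k$, so the exponents differ. A single pair therefore dominates. After rescaling, the matrix converges to $e_ie_j^T-e_je_i^T$, which has the simple eigenvalues $\pm\sqrt{-1}$. Having a simple nonzero eigenvalue is an open condition. ∎

*Lemma 2:* Let $\mathcal T$ be a rational space of self-adjoint $k\times k$ matrices, and let $\mathcal F\subseteq\mathbb R^{k\times p}$ be a rational subspace. Suppose that, generically, $T\mathcal F\subseteq\mathcal F$ for all $T\in\mathcal T$ and $\mathcal F$ contains no matrix of rank one. Then, generically, the elements of $\mathcal T$ commute on $\mathcal F$.

*Proof:* Let $\mathcal I$ be the span of the matrices $W(TT'-T'T)W'$, where $T,T'\in\mathcal T$ and $W,W'$ are possibly empty products of elements of $\mathcal T$. Products of length at most $k^2$ suffice, so $\mathcal I$ is rational. It is closed under adjoints and under multiplication by $\mathcal T$. Let $U$ be the span of $\mathcal I\mathbb R^k$, and let $\mathcal F'\subseteq\mathcal F$ be the span of $\mathcal I\mathcal F$. We must show that $\mathcal F'=0$ generically.

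Suppose otherwise. Write the orthogonal projector $P$ onto $\mathcal F'$ in $k\times k$ blocks $P_{ab}$, indexed by the columns $a,b\in\{1,\ldots,p\}$. These blocks are rational, have range in $U$, and satisfy $P_{ab}^*=P_{ba}$. They commute with every $T\in\mathcal T$, because $T$ is self-adjoint and preserves $\mathcal F'$.

We claim that a rational skew-adjoint $K$ that commutes with $\mathcal T$ and has range in $U$ is zero. If not, then by Lemma 1 there is a generic parameter at which $K$ has a simple nonzero eigenvalue. Its eigenvector $z\in\mathbb C^k$ lies in the complexification of $U$. By simplicity, $z$ is an eigenvector of every $T\in\mathcal T$, so $\mathcal Iz=0$. Since $\mathcal I^*=\mathcal I$, the vector $z$ is orthogonal to $U$. Thus $z=0$, which proves the claim.

Apply the claim first to $P_{ab}-P_{ba}$ and then to the commutators of the blocks. It follows that the blocks are self-adjoint and commute. They are not all zero, so they have a common real eigenvector $h$ with $P_{ab}h=\pi_{ab}h$ and $\pi\ne0$. Choose $b$ with $\pi e_b\ne0$. Then $P(he_b^T)=h(\pi e_b)^T$ is a rank-one element of $\mathcal F$, a contradiction. ∎

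We now return to networks. For $\omega\in\mathbb R^E$, let $L(\omega)$ be the symmetric $N\times N$ matrix defined by
$$h^TL(\omega)h=\sum_{ij\in E}\omega_{ij}(h_i-h_j)^2,$$
where $h=0$ on the anchors. Since $R(x)^T\omega$ is half the gradient of the energy $\langle\omega,\ell(x)\rangle$, we have
$$R(x+v)^T\omega=R(x)^T\omega+L(\omega)v. \tag{4}$$
If $L(\omega)\succ0$, then the energy has a unique minimizer $y(\omega)$. It is rational in $\omega$ and is the only configuration that has $\omega$ as a stress. This is Tutte's rubber band embedding; see [21].

*Lemma 3:* Suppose that $L(\omega_0)\succ0$ and that $\mathrm{rank}\,R(y(\omega))$ attains its maximum $nN-c$ at $\omega_0$. Then $y(\cdot)$ is a submersion from a neighborhood of $\omega_0$ onto a manifold $Y$ of codimension $c$. For $\omega$ in this neighborhood and $y=y(\omega)$, the normal space of $Y$ at $y$ is $L(\omega)\mathcal F(y)$, and
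$$L(\sigma)\mathcal F(y)\subseteq L(\omega)\mathcal F(y)\qquad\text{for all }\sigma\in\mathcal S(y). \tag{5}$$

*Proof:* By (4), the differential of $y(\cdot)$ is $-L(\omega)^{-1}R(y)^T$. It has constant rank near $\omega_0$, and the orthogonal complement of its image is $L(\omega)\mathcal F(y)$. The constant rank theorem gives $Y$. If $\sigma\in\mathcal S(y)$ and $\varepsilon$ is small, then $y(\omega+\varepsilon\sigma)=y$. Hence $L(\omega+\varepsilon\sigma)\mathcal F(y)$ is the same normal space, and (5) follows. ∎

The next lemma uses the device from [21] of putting large weights on disjoint paths.

*Lemma 4:* If the network is $(n+1)$-connected, then for generic $\omega$ the space $\mathcal F(y(\omega))$ contains no matrix of rank one.

*Proof:* Suppose that $h\xi^T\ne0$ is a flex at $y$, and let $F=\{i:h_i\ne0\}$. Then $\xi$ is orthogonal to $y_i-y_j$ for every edge $ij$ leaving $F$. It therefore suffices to show that, for each nonempty set $F$ of targets, these edge vectors span $\mathbb R^n$ for generic $\omega$. By rationality, it is enough to find one such $\omega$.

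Fix $i_0\in F$. By Menger's theorem, there are $n+1$ paths from $i_0$ to distinct anchors that share only $i_0$. Let $a_0,\ldots,a_n$ be the locations of these anchors. On each path, mark one edge that leaves $F$. Give weight $\tau$ to the unmarked path edges and weight $1$ to all other edges.

Some configuration collapses all edges of weight $\tau$, so the minimum energy stays bounded as $\tau\to\infty$. Thus $y$ stays bounded and the lengths of those edges tend to zero. Along a subsequence, the marked edge vectors converge to $\bar y-a_0,\ldots,\bar y-a_n$ for some $\bar y\in\mathbb R^n$. These span $\mathbb R^n$, since the anchors are in general position. ∎

*Proof of Theorem 1:* Proposition 1 gives (b)$\Rightarrow$(a)$\Rightarrow$(c). Assume (c), and let $c$ be the integer in Lemma 3. We show that $c=0$ implies (b) and that $c\ge1$ produces a fold.

*Step 1: The case $c=0$.* This step is Connelly's argument [9]. The Zariski closure $M$ of the image of $\ell$ is irreducible of dimension $nN$. For generic $x$, we have $x\notin\Delta$, and $\ell(x)$ is a nonsingular point of $M$. The gradients at $\ell(x)$ of the polynomials vanishing on $M$ then span a space of dimension $|E|-nN$. By the chain rule, this space consists of stresses of every $x'$ with $\ell(x')=\ell(x)$. By dimension, it equals $\mathcal S(x)$. Hence (4) gives
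$$L(\sigma)(x'-x)=0\qquad\text{for all }\sigma\in\mathcal S(x).$$
Every $x$ in the open set $Y$ has a stress $\sigma$ with $L(\sigma)$ invertible. As $\mathcal S(x)$ is rational, so does a generic $x$. Thus $x'=x$, which proves (b).

From now on, let $c\ge1$.

*Step 2: The stresses commute on the flexes.* Choose a spanning forest of $G$ in which each tree is rooted at its only anchor. Number the targets so that each precedes its parent. Let $\omega_i$ be the weight of the edge from $i$ to its parent, and let $\theta$ collect the weights outside the forest. Factor $L(\omega)=QDQ^T$, where $Q$ is unit lower triangular and $D=\mathrm{diag}(d)$.

The leading $i\times i$ block of $L(\omega)$ contains $\omega_i$ only in its last diagonal entry, and it does not contain $\omega_j$ for $j>i$. Therefore
$$d_i=\omega_i+(\text{a rational function of }\theta,\omega_1,\ldots,\omega_{i-1}).$$
Thus $(d,\theta)$ are birational coordinates on the weights, and $L(\omega)\succ0$ corresponds to $d>0$.

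For $\sigma\in\mathcal S(y(\omega))$, put $T_\sigma:=L(\omega)^{-1}L(\sigma)$. These matrices are self-adjoint for the inner product defined by $L(\omega)$, and they preserve $\mathcal F(y(\omega))$ by (5). After the change of basis $h\mapsto Q^Th$, Lemmas 2 and 4 show that they commute on $\mathcal F(y(\omega))$ for generic $\omega$. Choose the neighborhood in Lemma 3 so that this holds throughout it. Choose also a smooth local section $y\mapsto\omega(y)$, and write $L=L(\omega(y))$.

*Step 3: Construction of a fold.* Let $s$ be the dimension of the stress space outside $\Delta$. Then $\dim\mathcal S(y)=s+c$ on $Y$. The normal space of $Y$ is $L\mathcal F(y)$, and $L$ is positive definite on $\mathcal F(y)$. Hence $\mathcal F(y)$ is complementary to the tangent space of $Y$, and
$$(y,v)\mapsto y+v,\qquad y\in Y,\ v\in\mathcal F(y),$$
is a local diffeomorphism near $v=0$. Since the network is rigid, we can choose $y_0\in Y$ such that $y_0+v\notin\Delta$ for some $v\in\mathcal F(y_0)$.

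By Step 2, each $\mathcal F(y)$ has an $L$-orthonormal basis $v_1,\ldots,v_c$ with $L(\sigma)v_j=\lambda_j(\sigma)Lv_j$, where the $\lambda_j$ are linear functionals on $\mathcal S(y)$. By (4),
$$R\Big(y+\sum_jt_jv_j\Big)^T\sigma=\sum_jt_j\lambda_j(\sigma)Lv_j\qquad\text{for }\sigma\in\mathcal S(y). \tag{6}$$
At $y_0$, the common kernel of the $\lambda_j$ consists of stresses of a configuration outside $\Delta$, so it has dimension at most $s$. Thus $\lambda_1,\ldots,\lambda_c$ are linearly independent there.

In particular, some $T_\sigma$ has simple spectrum on $\mathcal F(y_0)$. Extend $\sigma$ to a smooth family of stresses on $Y$. The eigenvectors of the resulting operators vary smoothly, and by commutativity they are common eigenvectors. We may therefore choose the basis $v_j(y)$ smoothly near $y_0$. Define
$$Z:=\Big\{y+\sum_{j\ge2}t_jv_j(y):\ y\in Y\text{ near }y_0,\ t_2,\ldots,t_c\text{ small}\Big\}.$$
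This is a smooth hypersurface, and $v_1(y_0)$ is transverse to it at $y_0$. By (6), every $\sigma\in\mathcal S(y)$ with $\lambda_2(\sigma)=\cdots=\lambda_c(\sigma)=0$ is a stress of the corresponding points of $Z$. These stresses form a space of dimension at least $s+1$. Hence $Z\subseteq\Delta$.

It remains to check transversality. Put $z_\varepsilon=y_0+\varepsilon\sum_{j\ge2}v_j(y_0)$, and let $\zeta_\varepsilon\in\mathcal F(z_\varepsilon)$ have unit norm. Pairing (6) with $\zeta_\varepsilon$ and dividing by $\varepsilon$ gives
$$\sum_{j\ge2}\lambda_j(\sigma)\langle Lv_j,\zeta_\varepsilon\rangle=0\qquad\text{for all }\sigma\in\mathcal S(y_0).$$
By independence, $\langle Lv_j,\zeta_\varepsilon\rangle=0$ for $j\ge2$. Every limit of $\zeta_\varepsilon$ as $\varepsilon\downarrow0$ lies in $\mathcal F(y_0)$, so it is a nonzero multiple of $v_1(y_0)$. For small $\varepsilon>0$, no nonzero element of $\mathcal F(z_\varepsilon)$ can therefore be tangent to $Z$. The same holds at nearby points of $Z$. These points form a fold, contrary to (c). ∎

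Without anchors, $L(\omega)$ is the Laplacian of $G$, and the rubber band embedding must be replaced. Call a flex *trivial* if it is an infinitesimal congruence. The following collects results of Lovász, Saks, and Schrijver [22], of Alfakih, of Alfakih and Ye, and the stress certificate for global rigidity.

*Fact 1:* (cf. [14, Theorems 2.3, 2.7, 3.2, and 3.13]) Let $G$ be an $(n+1)$-connected graph on $N$ vertices, and put $k=N-n-1\ge1$. Let $\Sigma$ be the set of $\omega$ such that $L(\omega)=gg^T$ for some $g\in\mathbb R^{N\times k}$ in which every $k$ rows are independent. Then $\Sigma\ne\emptyset$. If $\omega\in\Sigma$ and $y$ is an affinely spanning configuration with $L(\omega)y=0$, then:

1) $y$ is in general position;
2) every flex at $y$ that is an affine function of $y$ is trivial;
3) if all flexes at $y$ are trivial, then $G$ is generically globally rigid.

*Proof of Theorem 2:* A generically globally rigid graph is $(n+1)$-connected [7], and it is trackable by the argument of Proposition 1. If generic configurations have nontrivial flexes, then the constant rank theorem gives twins of constant trajectories. So let $G$ be $(n+1)$-connected and generically rigid, but not generically globally rigid.

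We work with affinely spanning configurations. Redefine $\mathcal F(x)$ as the space of flexes orthogonal to the trivial ones, and redefine $\Delta$ accordingly. We verify the inputs to Step 3 above.

*The manifold $Y$.* The pairs $(\omega,y)$ in Fact 1 form an open subset $\mathcal J$ of the solutions of $R(y)^T\omega=0$. The left side of this equation is always orthogonal to the trivial flexes at $y$. Its differential at a point of $\mathcal J$ is
$$(\dot\omega,\dot y)\mapsto R(y)^T\dot\omega+L(\omega)\dot y.$$
The orthogonal complement of the image consists of the flexes killed by $L(\omega)$. These are affine in $y$, and hence are exactly the trivial flexes. Thus $\mathcal J$ is a manifold whose tangent space is the kernel of this differential. Moreover, $L(\omega)$ is positive definite on $\mathcal F(y)$.

The projection $(\omega,y)\mapsto y$ maps the tangent space onto $(L(\omega)\mathcal F(y))^\perp$. Near a point of $\mathcal J$ where $\mathrm{rank}\,R(y)$ is maximal, it is therefore a submersion onto a manifold $Y$ with normal space $L(\omega)\mathcal F(y)$. Here $c:=\dim\mathcal F(y)\ge1$ by Fact 1. Since $(\omega+\varepsilon\sigma,y)\in\mathcal J$ for $\sigma\in\mathcal S(y)$ and small $\varepsilon$, the inclusion (5) holds as before. It defines self-adjoint operators $T_\sigma$ on $\mathcal F(y)$ through $L(\sigma)v=L(\omega)T_\sigma v$.

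*Rational parameters.* We use the construction of [22] with a variable inner product. Take $d\in(0,\infty)^k$, vectors $\theta_1,\ldots,\theta_N\in\mathbb R^k$, and $\theta_0\in\mathbb R^N$. Successively let the row $\tilde g_i$ be the $D$-orthogonal projection of $\theta_i$ onto the $D$-orthogonal complement of $\{\tilde g_j:j<i,\ ij\notin E\}$. Let $\tau$ be the Euclidean projection of $\theta_0$ onto $\ker\tilde g^T$, and put $g=\mathrm{diag}(\tau)\tilde g$. The matrix $gDg^T$ vanishes on non-edges and kills the all-one vector. It thus equals $L(\omega)$ for a rational $\omega(d,\theta)$.

Every element of $\Sigma$ arises in this way: take $d$ and $\theta_0$ to be all-one vectors, and take the $\theta_i$ to be the rows of its factor. The formulas are regular at these parameters, because each vertex has fewer than $k$ non-neighbors. Consequently, generic parameters give a dense subset of $\Sigma$. We choose $y$ rationally by fixing its first $n+1$ points at the vertices of a simplex.

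*Commutativity.* For a flex $v$ at $y$, put $q_i=\langle y_i,v_i\rangle$. For a stress $\sigma$, expanding $\sum_jL(\sigma)_{ij}\langle y_i-y_j,v_i-v_j\rangle=0$ gives
$$(L(\sigma)q)_i=\langle y_i,(L(\sigma)v)_i\rangle. \tag{7}$$
The linear map $v\mapsto g^T[v\ \ q]$ embeds $\mathcal F(y)$ in $\mathbb R^{k\times(n+1)}$. Each $L(\sigma)$ kills $\ker g^T$, so $L(\sigma)=gB_\sigma g^T$ with $B_\sigma$ symmetric. By (7), the embedding turns $T_\sigma$ into left multiplication by $D^{-1}B_\sigma$.

Suppose that $g^T[v\ \ q]=h[\xi^T\ \ \xi_0]$ has rank one. Then (7), with $\sigma=\omega$, gives
$$(gDh)_i\big(\langle y_i,\xi\rangle-\xi_0\big)=0\qquad\text{for all }i.$$
At most $k-1$ entries of $gDh$ vanish. Thus at least $n+2$ of the points satisfy one nontrivial affine equation, contrary to general position.

By Lemma 2, the $T_\sigma$ commute for generic parameters. An affine change of $y$ preserves the stresses and multiplies the flexes on the right by a fixed matrix, so it preserves this conclusion. By continuity, the $T_\sigma$ commute wherever $\mathrm{rank}\,R(y)$ is maximal on $\mathcal J$.

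Step 3 now applies without change. It gives a hypersurface $Z$ with a smooth transverse field of nontrivial flexes $v(z)$. For $s\ne0$, the configurations $z\pm sv(z)$ are not congruent. Otherwise, (1) for the complete graph would make $v(z)$ trivial. The construction in Proposition 1 therefore gives twins for an open set of offsets. ∎

For the planar theorem, recall two operations. A *1-extension* deletes an edge $ab$ and joins a new vertex to $a$, $b$, and a third vertex $c$. A *2-sum* glues two graphs along an edge and deletes that edge. A placement of a graph in the plane is *infinitesimally rigid* if all its flexes are trivial.

*Fact 2:* (cf. [8], [23]) Every circuit is $K_4$, a 1-extension of a smaller circuit, or a 2-sum of two smaller circuits. A circuit with one edge deleted is generically rigid. Each connected component of the planar rigidity matroid spans a generically rigid subgraph.

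*Lemma 5:* The placements of a circuit in $\mathbb R^2$ that are not infinitesimally rigid have codimension at least two.

*Proof:* We use induction. The graph $K_4$ is infinitesimally rigid unless all four points are collinear, which has codimension two.

Consider a 1-extension of $H$ with new vertex $z$. Outside a set of codimension two, a placement $p$ of $H$ is infinitesimally rigid and has $p_a,p_b,p_c$ distinct. Outside a further set of codimension at least one, $H-ab$ is infinitesimally rigid and these three points are not collinear. In that case, every position of $z$ gives an infinitesimally rigid placement. It suffices to show that, for each remaining $p$, some position of $z$ does so. The bad positions then form a proper algebraic subset of $\mathbb R^2$, which adds one to the codimension.

If $p_a,p_b,p_c$ are not collinear, put $z$ at the midpoint of $p_a$ and $p_b$. Any flex then preserves the length of $ab$ to first order. It is therefore trivial on $H$, and hence trivial.

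Otherwise, normalize $p_a=(0,0)$, $p_b=(1,0)$, and $p_c=(\alpha,0)$, where $\alpha\ne0,1$. Suppose that every position $(s,t)$ of $z$ with $t\ne0$ is bad. Then $H-ab$ has a nontrivial flex $v$. It is unique up to scale and trivial flexes, it changes the length of $ab$, and it extends to all these positions. We may take $v_a=0$ and $v_b=(1,0)$. Writing $v_c=(\nu_1,\nu_2)$ and eliminating $v_z$ from the three equations at $z$ gives
$$\alpha(1-s)+(s-\alpha)\nu_1+t\nu_2=0 .$$
Taking $s=\alpha$ and $t\to0$ yields $\alpha(1-\alpha)=0$, a contradiction.

Finally, consider a 2-sum of $H_1$ and $H_2$ along $ab$. Outside a set of codimension two, $p_a\ne p_b$ and both $H_i$ are infinitesimally rigid. If either $H_i-ab$ is also infinitesimally rigid, then every flex preserves the length of $ab$ and is trivial. A bad placement must therefore be bad for both $H_1-ab$ and $H_2-ab$. Fix $p_a\ne p_b$. By generic rigidity and invariance under similarities, each of these conditions defines a proper algebraic set. They involve disjoint variables, so together they have codimension at least two. ∎

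*Proof of Theorem 3:* Proposition 1 gives (d)$\Rightarrow$(a)$\Rightarrow$(b).

(c)$\Rightarrow$(d). Fix an edge between two anchors. Every target lies in a circuit of $\hat G$ that contains this edge. If all these circuits are infinitesimally rigid and the two anchors are distinct, then a flex that vanishes on the anchors vanishes everywhere. By Lemma 5, the degenerate placements have codimension at least two in the joint space of anchor and target locations. The anchor placements over which the fiber has codimension at most one thus form a lower-dimensional semialgebraic set defined over $\mathbb Q$. Algebraically independent anchors avoid this set.

(b)$\Rightarrow$(c). Suppose that the network is rigid but the matroid is disconnected. We find a fold by expanding one component, in the spirit of the deformation arguments of [7], [11].

The anchor clique lies in a single component. Let $E_1\subseteq E$ be another component, with vertex set $V_1$, and put $E_0=E\setminus E_1$. Split $\ell=(\ell_0,\ell_1)$ and $R=(R_0,R_1)$ accordingly. The graph $\hat G$ is rigid and hence 2-connected, so some cycle has edges both inside and outside $E_1$. Thus two distinct vertices $b,b'\in V_1$ are joined by a path in $\hat G-E_1$.

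Rank is additive over components, and the anchors are generic. Hence the maximal rank of $R_1$ is $2|V_1|-3$, and the maximal ranks of $R_0$ and $R_1$ sum to $2N$. At every $x\notin\Delta$, both maxima are therefore attained, and
$$\mathrm{im}\,R(x)=\mathrm{im}\,R_0(x)\times\mathrm{im}\,R_1(x).$$
The rigidity matrix of $(V_1,E_1)$ with no vertex held fixed has rank at most $2|V_1|-3$, and its image contains $\mathrm{im}\,R_1(x)$. The two images are thus equal, and $(V_1,E_1)$ is infinitesimally rigid at $x$. Applying this matrix to a dilation shows that $\ell_1(x)\in\mathrm{im}\,R_1(x)$. Consequently,
$$R_0(x)v=0,\qquad R_1(x)v=\ell_1(x)$$
defines a smooth vector field $v(x)$ outside $\Delta$.

Along an integral curve, $\ell_0$ is constant and $\ell_1$ is multiplied by $e^{2t}$. On $V_1$, the field differs from a dilation by a trivial flex, so $\|x_b-x_{b'}\|$ is multiplied by $e^t$. This distance is bounded by the constant length of the path from $b$ to $b'$. Hence a curve that starts at $x\notin\Delta$ with $x_b\ne x_{b'}$ exists only for a finite time. It stays bounded, because its ranges do, so it accumulates at some $z\in\Delta$. There,
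$$\ell(z)=(\ell_0(x),\ \kappa\,\ell_1(x))\qquad\text{for some }\kappa\ge1.$$

The vectors $\ell(x)$ fill a set of dimension $2N$, so $\dim\ell(\Delta)\ge2N-1$. Decompose $\Delta$ into finitely many smooth semialgebraic manifolds, each of dimension at most $2N-1$. On one of them, the restriction of $\ell$ has rank $2N-1$ at some point. A neighborhood of that point in this manifold is a fold, contrary to (b). ∎
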